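# Predicting the Bayes Error of Extracted Features from the Decision Boundary of Two Gaussian Classes

Claude

*Autonomous unpublished manuscript*

**< Abstract >**

Lee and Landgrebe showed that the rank of the decision boundary feature matrix is the number of linear features needed to classify with no loss of accuracy. We prove a quantitative form of this theorem for two Gaussian classes. Each boundary normal is weighted by the slope of the log-likelihood ratio, and the matrix is divided by the Bayes error. For every subspace, the logarithm of the factor by which the Bayes error grows then lies between $\tau/(C\ln(e+1/\tau))$ and $C\tau$, where $\tau$ is the discarded trace. The constant $C$ does not depend on the dimension. It depends only on a bound for the ratio of the covariance matrices and, for unequal priors, on a lower bound for each class's share of the Bayes error. Both bounds are sharp in order. Under the same conditions, the leading $k$ eigenvectors are optimal up to a constant and a logarithmic factor, for every $k$. An example shows that divergence-based and gradient-based features can miss the optimum by a polynomial factor.

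## I. INTRODUCTION

Linear feature extraction replaces an observation by its projection onto a subspace, at the price of a larger Bayes error. Lee and Landgrebe [1, Theorems 2 and 3] determined when this price is zero: the subspace must contain the range of the decision boundary feature matrix, which is the second moment of the unit normals to the boundary.

For Gaussian classes with unequal covariances, that matrix usually has full rank. In practice one discards its small eigenvalues, and the rank theorem does not say what this costs. The experiments in [1] suggested a roughly linear relation between accumulated eigenvalues and accuracy, but the relation was left open.

In this paper we prove such a relation for two Gaussian classes and a reweighted matrix $G$. Let $R$ be the Bayes error, $R_W$ the Bayes error in a subspace $W$, and $\tau$ the trace of $G$ on $W^\perp$. We show that

$$\frac{\tau}{C\ln(e+1/\tau)}\le \ln\frac{R_W}{R}\le C\tau .$$

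For equal priors, $C$ depends only on a bound for the ratio of the covariance matrices. For other priors it also depends on how the Bayes error is shared between the classes. No eigenvalue gap is assumed, and the loss need not be small. The case $\tau=0$ is the Gaussian case of the theorem in [1].

We also obtain upper bounds for the original matrix of [1] and for several Gaussian classes. All results concern known distributions, and we do not compute numerical values of the constants.

## II. BACKGROUND AND PREVIOUS WORKS

The smallest lossless subspace was studied further by Cook and Yin [2] as the central discriminant subspace. Zhang and Liu [3] connected it with boundary normals of support vector machines. This theory describes exact preservation of the decision rule.

A second approach replaces the Bayes error by a divergence. Loog and Duin [4] use a Chernoff criterion, and Chen and Kortje [5] use the Kullback–Leibler (KL) divergence of general Gaussian classes. However, the divergence lost by a projection need not reflect the increase in error.

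The closest quantitative results come from gradient-based dimension reduction [6]–[8]. Zahm et al. [7] bound a KL approximation error by the discarded eigenvalues of $H=\mathbb E[\nabla q\nabla q^t]$, where $q$ is a log-likelihood ratio. Li, Marzouk and Zahm [8] extend this to $\alpha$-divergences. These are upper bounds for divergences, and $H$ averages over the whole space. In Section VI the discarded eigenvalue of $H$ is at least $\delta^2/3$ while the classification loss is of order below $e^{-1/\delta^2}$. We know of no earlier dimension-free, two-sided spectral estimate for the increase in Bayes error.

Several ingredients below have earlier sources. Applying a functional inequality on slices parallel to the discarded subspace is the method of [6]–[8]. Gradient-weighted surface integrals are familiar as second derivatives of risk [9]. Localization is due to Lovász and Simonovits [10], [11], and was applied to polynomials in [12], [13].

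## III. FEATURE EXTRACTION AND BAYES ERROR

### A. The Loss of a Subspace

Let $f_i$ be the density of $\mathcal N(M_i,\Sigma_i)$ on $\mathbb R^N$, multiplied by a positive prior, for $i=1,2$. Choose coordinates in which

$$\kappa^{-1}I\preceq\Sigma_i\preceq I. \tag{1}$$

If the eigenvalues of $\Sigma_1^{-1}\Sigma_2$ lie in $[1/k_0,k_0]$, whitening by $\Sigma_1+\Sigma_2$ gives (1) with $\kappa=1+k_0$.

Put $q=\ln(f_1/f_2)$. We assume that $q$ takes both signs, since otherwise no feature is needed. Let $R=\int\min(f_1,f_2)$, and let $R_W$ be the Bayes error based on the orthogonal projection onto $W$. The *loss* of $W$ is

$$L(W)=\ln(R_W/R).$$

When small, it is essentially the relative increase in error.

### B. Known Inequalities

A *quadratic* is a polynomial of degree at most two. A density $e^{-V}$ is *strongly log-concave* if $V-|x|^2/2$ is convex. The standard Gaussian measure and its density are written $\gamma$, and $\Phi$ is the normal distribution function.

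**(F1) Localization [10], [11].** Let $\mu$ have a continuous positive log-concave density. A *needle* is a probability measure on a segment whose density is that of $\mu$ times a nonnegative power of a nonnegative affine function. If $g,h$ are lower semicontinuous and integrable with positive $\mu$-integrals, then both integrals are positive for some needle, which can be taken to have positive length. If instead $h$ is continuous with integral zero, some needle, possibly a point, has $\int g>0$ and $\int h=0$. Needles are parametrized by arc length and inherit strong log-concavity.

**(F2) Anticoncentration [12].** A nonzero quadratic $p$ satisfies $\gamma(|p|\le a\|p\|_{L^2(\gamma)})\le C\sqrt a$, with $C$ absolute.

**(F3) Log-concave measures [14], [15].** Marginals of log-concave functions are log-concave. For a smooth probability density $e^{-V}$ with $\nabla^2V\succ0$, the Brascamp–Lieb inequality states that $\operatorname{Var}g\le\mathbb E[\nabla g^t(\nabla^2V)^{-1}\nabla g]$.

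A strongly log-concave $\mu$ satisfies $\operatorname{Var}_\mu g\le\mathbb E_\mu|\nabla g|^2$. Moreover, the $a$-neighborhood of a set of measure $\Phi(x)$ has measure at least $\Phi(x+a)$.

The inequalities of Talagrand and Gross give $\mathcal W_2^2(\omega,\gamma)\le\mathbb E_\omega|\nabla\ln(d\omega/d\gamma)|^2$, where $\mathcal W_2$ is the Wasserstein distance.

**(F4) Gaussian quadratics.** For $\zeta\sim\gamma$, write

$$p=u+b\cdot\zeta+\tfrac12(\zeta^tA\zeta-\operatorname{tr}A),\qquad s^2=\operatorname{Var}p=|b|^2+\tfrac12\|A\|_F^2,$$

and let $\mathcal Dp=\zeta\cdot\nabla p-\Delta p$. We have $\mathbb E(p-u)^4\le15s^4$. Hence, for an absolute $c_0>0$ and whenever $s>0$,

$$\gamma(p-u>c_0s)\ge c_0,\qquad\gamma(p-u<-c_0s)\ge c_0. \tag{2}$$

Integrating the Bernstein tail bound for Gaussian quadratics [16] shows that every probability measure $\omega\le e^\ell\gamma$, with $\ell\ge1$, satisfies

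$$\mathbb E_\omega\big(|p-u|+|\mathcal Dp|\big)\le C\big(s\sqrt\ell+\|A\|_{op}\,\ell\big). \tag{3}$$

Finally, the divergence theorem gives

$$\mathcal T(p):=\int_{p=0}|\nabla p|\,\gamma\,dS=\mathbb E[1_{p>0}\mathcal Dp]=-\mathbb E[1_{p\le0}\mathcal Dp]. \tag{4}$$

Here and below, singular points of a quadric contribute nothing, because the vector fields used vanish there.

## IV. DEFINITIONS

### A. Error Share

**Definition 1.** Let $\nu$ be the probability measure with density $\min(f_1,f_2)/R$. The *error shares* are $\eta_1=\nu(q<0)$ and $\eta_2=\nu(q>0)$. We let $\eta$ denote a positive lower bound for both.

Thus $\eta_i$ is the fraction of Bayes errors committed on class $i$. By (1), $\nu$ is strongly log-concave.

### B. Weighted Decision Boundary Feature Matrix

**Definition 2.** Let $S=\{q=0,\nabla q\ne0\}$, with unit normal $n$. The *weighted decision boundary feature matrix* is

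$$G=\frac1R\int_S nn^t\,|\nabla q|\,f_1\,dS .$$

The *discarded trace* of $W$ is $\tau(W)=\operatorname{tr}(QG)$, where $Q$ projects onto $W^\perp$.

With the mixture density as weight, the matrix of [1] is $\Sigma_{DBFM}=K^{-1}\int_Snn^tf_1\,dS$, where $K=\int_Sf_1\,dS$. It has the same range as $G$. Since $\nabla(f_1-f_2)=f_1\nabla q$ on $S$, the divergence theorem gives

$$G=\frac1R\int_{q>0}\nabla^2(f_2-f_1)\,dx . \tag{5}$$

So $G$ is a difference of Gaussian expectations and can be evaluated without locating boundary points.

### C. Approximate Discriminant Dimension

**Definition 3.** Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $G$, and let $W_k$ be spanned by $k$ leading eigenvectors. Put $\tau_k=\sum_{j>k}\lambda_j$ and $L_k^*=\min_{\dim W=k}L(W)$. For $\theta\ge0$, define

$$\dim_\theta=\min\{k:L_k^*\le\theta\},\qquad\operatorname{rank}_\theta=\min\{k:\tau_k\le\theta\}.$$

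## V. BAYES ERROR BASED ON THE DECISION BOUNDARY

### A. Main Theorem

**Theorem 1.** *Consider two Gaussian classes satisfying (1), with $q$ taking both signs.*

*(a) There is $C=C(\kappa,\eta)$ such that every subspace $W$ satisfies*

$$\frac{\tau(W)}{C\ln(e+1/\tau(W))}\le L(W)\le C\,\tau(W).$$

*The left side is read as zero when $\tau(W)=0$.*

*(b) For equal priors, $C$ can be chosen to depend on $\kappa$ alone.*

*(c) For all priors, $\min(R_W/R-1,\,1)\le C_0\,\tau(W)$ with $C_0=C_0(\kappa)$.*

The proof occupies Subsections B–F. After some lemmas, we compare $1+L$ with $1+\tau$. We then prove the two bounds for small losses.

### B. Four Lemmas

**Lemma 1.** *Let $\rho$ be the density of a needle, set to zero outside the open segment. Let $F$ be its distribution function and $\rho_*$ its supremum. Then $\rho\ge\rho_*F(1-F)$. If $F(x_0)\ge\beta>0$, then for $x\ge x_0$,*

$$\rho(x)\le\frac{\rho(x_0)}\beta,\qquad1-F(x)\le\frac{\rho(x_0)}{\beta\rho_*}e^{-\beta\rho_*(x-x_0)}.$$

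*If $\rho$ is strongly log-concave, then $\rho_*\ge1/4$.*

***Proof.*** Both $F$ and $1-F$ are log-concave. Thus $\rho/F$ is nonincreasing and $\rho/(1-F)$ is nondecreasing. Comparison with a mode gives $\rho\ge\rho_*F(1-F)$, and monotonicity of $\rho/F$ gives the bound on $\rho(x)$. To the right of $x_0$ we have $\rho\ge\beta\rho_*(1-F)$, which gives the tail bound. Finally, the variance is at least $1/(12\rho_*^2)$, and strong log-concavity makes it at most one. ∎

**Lemma 2.** *If $p$ is a quadratic and $\gamma(p<0)>\beta>0$, then $\mathbb Ep_+\le C_\beta\,\mathcal T(p)$.*

***Proof.*** First let $\rho$ be a strongly log-concave needle with $\rho(p<0)\ge\beta$. We claim that

$$\int p_+\rho\le C_\beta\sum_{p(x)=0}|p'(x)|\rho(x). \tag{6}$$

We may assume that $p$ changes sign on the line. Then $|p'|$ has the same value $D$ at each root.

Suppose that $p$ is concave or affine. After a reflection, some root $x_0$ satisfies $F(x_0)\ge\beta/2$ and $p_+\le D(x-x_0)_+$. Lemma 1 gives (6).

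Suppose that $p$ is strictly convex, with roots $x_1<x_2$. Then $x_2-x_1\ge\beta/\rho_*$ and $F(x_2)\ge\beta$. Since $p=D(x-x_2)+D(x-x_2)^2/(x_2-x_1)$, Lemma 1 gives

$$\int_{x>x_2}p\rho\le D\rho(x_2)\,(\beta^{-2}+2\beta^{-4})\,\rho_*^{-2}.$$

The left side is treated in the same way. This proves (6).

In any dimension we now have, for $\delta>0$,

$$\mathbb E(p-\delta)_+\le C_\beta\,\delta^{-1}\,\mathbb E\big[|\nabla p|^2\,1_{0\le p\le\delta}\big].$$

Otherwise (F1) would give a needle on which this fails and $\rho(p<0)>\beta$. That contradicts (6), applied to $p-\lambda$ and averaged over $\lambda\in[0,\delta]$.

By the coarea formula, the last expectation equals $\int_0^\delta\mathcal T(p-\lambda)\,d\lambda$. For nonconstant $p$ the integrand is continuous by (4), and we let $\delta\to0$. The constant case is trivial. ∎

**Lemma 3.** *Let $\mu$ be as in (F1), and let $v$ be a quadratic with $\mu(v>0),\mu(v<0)\ge\beta>0$. Then, for $a>0$ and $k\ge1$,*

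$$\mu(|v|<ka)\le C_\beta\,k\,\mu(|v|\le a).$$

***Proof.*** Suppose this fails, with $C_\beta\ge4/\beta$. Choose a continuous nondecreasing $\chi$ that equals $0$ below $-a$, equals $1$ above $a$, and satisfies $\mathbb E_\mu\chi(v)\in[\beta/2,1-\beta/2]$. By (F1), the inequality fails on a needle $\rho$ with the same mean of $\chi(v)$.

On this needle $\rho(|v|\le a)<\beta/4$. Hence $\rho(v>a)$ and $\rho(v<-a)$ are at least $\beta/4$. We may assume that $v$ is convex on the line. Let $D=|v'|$ at its roots. Since $|v|$ is at least $D/2$ times the distance to the nearest root,

$$\rho(|v|<ka)\le8\rho_*ka/D.$$

The interval $\{\beta/10\le F\le1-\beta/10\}$ contains points with $v>a$ and points with $v<-a$. It therefore contains an interval on which $v$ runs between $0$ and $-a$. There $|v'|\le D$ and, by Lemma 1, $\rho\ge\beta\rho_*/20$. Thus $\rho(|v|\le a)\ge\beta\rho_*a/(20D)$. This is a contradiction for $C_\beta=160/\beta$. ∎

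**Lemma 4.** *We have $\nu(|q|\le1)\ge\eta/8$. For equal priors, $\eta_1,\eta_2\ge c(\kappa)>0$.*

***Proof.*** The function $\Psi(a)=\int\min(e^af_1,f_2)$ is log-concave by (F3), and $(\ln\Psi)'(0)=\eta_1$. Hence $\Psi(a)\le Re^{\eta_1a}$. At $a=1$ this gives

$$1+(e-1)\big(\eta_1-\nu(|q|\le1)\big)\le e^{\eta_1}\le1+(e-1)\eta_1-\tfrac12\eta_1\eta_2 ,$$

which proves the first claim.

For equal priors, put $J_0^2=|M_1-M_2|^2+\|\Sigma_1-\Sigma_2\|_F^2$ and $\sigma^2=\mathbb E_2q^2$, where $\mathbb E_i$ is expectation in class $i$. By their Gaussian formulas, the KL divergences, the variance of $q$ and the Bhattacharyya distance are comparable to $J_0^2$, with constants depending on $\kappa$. So $\sigma\le C(J_0+J_0^2)$ and $2R\le e^{-cJ_0^2}$.

By (F2), we also have $1-2R=\frac12\mathbb E_2|e^q-1|\ge c\min(1,\sigma)$. Together these bounds give $2R\le e^{-c_1\sigma}$ for some $c_1=c_1(\kappa)>0$. On the other hand, Jensen's inequality gives, for $a>0$,

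$$2\Psi(a)=\mathbb E_2e^{-(a+q)_-}\ge e^{-\sigma^2/(4a)}.$$

Taking $a=\sigma/(2c_1)$ yields $\eta_1\ge c_1^2$. The same argument applies to $\eta_2$. ∎

### C. Slices Parallel to the Discarded Subspace

We write $\lesssim$ and $\asymp$ for comparisons up to constants. In Subsections C and E the constants depend only on $\kappa$. In D and F they may also depend on $\eta$.

The case $W=\mathbb R^N$ is trivial. Adjoining to $W$ an independent standard normal coordinate, common to both classes, changes none of our quantities. We may therefore assume $0<\dim W<N$. Write $x=(y,z)\in W\oplus W^\perp$, and define

$$g_i=\int f_i\,dz,\qquad m=\min(g_1,g_2),\qquad v=\ln(g_1/g_2),$$

$$r=\int\min(f_1,f_2)\,dz,\qquad\varepsilon=m-r,\qquad t=\int_{\{z:\,q(y,z)=0\}}f_1|\nabla_zq|\,dS .$$

The probability measure $\mu=m\,dy/R_W$ is strongly log-concave. The definitions, together with (5) and the divergence theorem in each slice, give

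$$\int\varepsilon\,dy=R_W-R,\qquad\int t\,dy=R\tau. \tag{7}$$

Given $y$, class $i$ has law $\mathcal N(a_i(y),\Gamma_i)$. Here $\Gamma_i$ is independent of $y$ and satisfies (1), while $a_i$ is affine and $\kappa$-Lipschitz. Put

$$\alpha=\|\Gamma_1-\Gamma_2\|_F,\qquad J(y)=\big(|a_1(y)-a_2(y)|^2+\alpha^2\big)^{1/2}.$$

Then $J$ is $2\kappa$-Lipschitz.

For $\{i,j\}=\{1,2\}$, regard $p_i=\ln(f_i/f_j)$ as a quadratic in $\zeta=\Gamma_i^{-1/2}(z-a_i)$. In the notation of (F4),

$$A_i=\Gamma_i^{1/2}\Gamma_j^{-1}\Gamma_i^{1/2}-I,\qquad b_i=\Gamma_i^{1/2}\Gamma_j^{-1}(a_i-a_j).$$

The conditional KL divergence is

$$K_i=\tfrac12(a_i-a_j)^t\Gamma_j^{-1}(a_i-a_j)+\tfrac12\operatorname{tr}\big(A_i-\ln(I+A_i)\big).$$

Consequently the means $u_1=v+K_1$ and $u_2=-v+K_2$ are quadratics in $y$, and

$$\|A_i\|_F\asymp\alpha,\qquad\|A_i\|_{op}\lesssim1,\qquad s_i\asymp J,\qquad K_i\asymp J^2. \tag{8}$$

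We have $g_i-r=g_i\mathbb E(1-e^{-p_i})_+$. This identity and a change of variables give, for both $i$,

$$\varepsilon\le g_i\,\mathbb E(p_i)_+,\qquad t\asymp g_i\,\mathcal T(p_i). \tag{9}$$

The symbols $p,u,b,A,s$ without a subscript refer to the index with $g_i=m$, taking $i=2$ in a tie. Put $P=\gamma(p>0)$. Then $u=K_i-|v|$, and

$$\varepsilon\asymp m\,\mathbb E\min(p_+,1),\qquad\varepsilon\le mP,\qquad\ln(m/r)\lesssim1+J^2. \tag{10}$$

The last bound follows from $r/m=\mathbb Ee^{-p_+}\ge e^{-u_+-s}$.

### D. Large Losses

**Proposition 1.** $1+L\asymp1+\tau\asymp1+\mathbb E_\nu J^2$.

***Proof.*** Put $h=|\nabla_zq|$, $X=\mathbb E_\nu h^2$ and $Y=\mathbb E_\nu J^2$. The function $h$ is $\kappa$-Lipschitz. The $y$-marginal of $\nu$ is $r/R$, and its conditional law in the coordinates $\zeta$ is $\nu_y=(m/r)e^{-p_+}\gamma$. It suffices to prove the following four inequalities.

*Step 1: $L\lesssim1+Y$.* Let $M=1+\sqrt{2Y}$ and $B=\{J\le M\}$, and let $B'$ be the $M$-neighborhood of $B$. Markov's inequality and (10) give

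$$\int_Bm\ge R/2,\qquad\int_{B'}m\le e^{CM^2}R .$$

If $\mu(B)=1$ we are done. Otherwise write $\mu(B)=\Phi(-a)$. By (F3),

$$\mu(B')\ge\Phi(M-a)\ge e^{Ma-M^2/2}\,\Phi(-a).$$

Hence $a\le CM$. It follows that $R_W=\mu(B)^{-1}\int_Bm\le e^{C'M^2}R$.

*Step 2: $Y\lesssim X$.* By (F3), $\mathcal W_2(\nu_y,\gamma)\le\|\nabla p\|_{L^2(\nu_y)}$. Therefore

$$J\lesssim\|\nabla p\|_{L^2(\gamma)}\le(1+\|A\|_{op})\,\|\nabla p\|_{L^2(\nu_y)}.$$

Square this and integrate against $r/R$.

*Step 3: $X\lesssim1+\tau$.* Let $\psi(a)=1/(1+e^{-a})$. For $\beta>0$ put

$$V_\beta=\beta^{-1}\ln(f_1^{-\beta}+f_2^{-\beta}),\qquad k_\beta=\beta\psi'(\beta q).$$

Then $\nabla^2V_\beta\succeq I+k_\beta\nabla q\nabla q^t$, and $e^{-V_\beta}/\min(f_1,f_2)\in[2^{-1/\beta},1]$. For $g=h\,\psi(\beta q)$ and any vector $\xi$, Cauchy–Schwarz gives

$$(\nabla g\cdot\xi)^2\le(\kappa^2+h^2k_\beta)\big(|\xi|^2+k_\beta(\nabla q\cdot\xi)^2\big).$$

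By Brascamp–Lieb, the variance of $g$ under the density proportional to $e^{-V_\beta}$ is thus at most $\kappa^2+2^{1/\beta}R^{-1}\int f_1h^2k_\beta$. As $\beta\to\infty$,

$$\int f_1h^2k_\beta=-\int\psi(\beta q)\operatorname{div}_z(f_1\nabla_zq)\longrightarrow-\int_{q>0}\operatorname{div}_z(f_1\nabla_zq)=R\tau .$$

So $\operatorname{Var}_\nu(h1_{q>0})\le\kappa^2+\tau$. This function vanishes on a set of measure at least $\eta$, so its variance is at least $\eta\,\mathbb E_\nu[h^21_{q>0}]$. Exchanging the classes and adding gives $\eta X\le2(\kappa^2+\tau)$.

*Step 4: $X+\tau\lesssim1+L$.* Let $\ell_0=1+\ln(m/r)$, so that $\nu_y\le e^{\ell_0}\gamma$. Gaussian integration by parts gives $\mathbb E[\psi'(p)|\nabla p|^2]=-\mathbb E[\psi(-p)\mathcal Dp]$. Both $\psi(-p)$ and $1_{p\le0}$ are at most $e^{-p_+}$. Hence (3) and (4) give

$$\mathcal T(p)+\mathbb E\big[|\nabla p|^21_{|p|\le1}\big]\lesssim\frac rm\,\mathbb E_{\nu_y}|\mathcal Dp|\lesssim\frac rm\big(J\sqrt{\ell_0}+\ell_0\big).$$

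Multiply by $m/R$ and integrate. Jensen's inequality gives $\mathbb E_\nu\ell_0\le1+L$, so

$$\tau+\mathbb E_\nu[h^21_{|q|\le1}]\lesssim\sqrt{Y(1+L)}+1+L .$$

Since $\operatorname{Var}_\nu h\le\kappa^2$ and $\nu(|q|\le1)\ge\eta/8$, we have $X\lesssim1+\mathbb E_\nu[h^21_{|q|\le1}]$. With Step 2 this yields $X+\tau\lesssim\sqrt{X(1+L)}+1+L$. As $X$ is finite, the claim follows. ∎

### E. Upper Bound for Small Losses

**Proposition 2.** $\min(R_W/R-1,\,1)\le C_0(\kappa)\,\tau$.

The inequality $\varepsilon\lesssim t$ fails on slices where the classes are well separated. We bound the mass of those slices by the contribution of a transition layer around them.

***Proof.*** Put $U=\min(u_1,u_2)$ and $B_\lambda=\{U>\lambda J\}$ for $\lambda>0$. Since $u_1+u_2\asymp J^2$,

$$J\gtrsim\lambda\quad\text{and}\quad0\le u_i\lesssim J^2\qquad\text{on the closure of }B_\lambda. \tag{11}$$

Fix $a=a(\kappa)>0$ with $2aJ\le c_0s_i$ for both $i$. Let $\mathcal M=\{aJ\le U\le2aJ\}$.

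*Step 1: estimates on single slices.* Suppose $y\notin B_{2a}$ and $J(y)>0$, and choose $i$ with $u_i=U$. By (2), $\gamma(p_i<0)\ge c_0$. Lemma 2 and (9) give $t\gtrsim g_i\mathbb E(p_i)_+$. On $\mathcal M$ we also have $u_i\ge0$, so $\mathbb E(p_i)_+\gtrsim J$. Where $J=0$ we have $\varepsilon=0$. This proves the first two of the bounds

$$\varepsilon\lesssim t\ \text{ off }B_{2a},\qquad mJ\lesssim t\ \text{ on }\mathcal M,\qquad m\lesssim\varepsilon\ \text{ on }B_{a/2}. \tag{12}$$

The third follows from (2), (10) and (11).

*Step 2: the transition layer.* By (7) and (12), there is $c_2=c_2(\kappa)\in(0,1)$ such that $R_W/R-1\le c_2$ implies $\mu(B_{a/2})<1/2$. Assume for now that $R_W/R-1\le c_2$. By (11), $\overline{B_a}\subset B_{a/2}$, so the open set $O=W\setminus\overline{B_a}$ has measure greater than $1/2$. We claim that

$$\mu(B_{2a})\le C\int_{\mathcal M}J\,d\mu. \tag{13}$$

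The functions $1_O-\frac12$ and $1_{B_{2a}}-CJ1_{\mathcal M}$ are lower semicontinuous. By (F1), it suffices to prove (13) for a strongly log-concave needle $\rho$ with $\rho(O)>1/2$.

Restrict all functions to the line of the needle, and put $w=U/J$ where $J>0$. This function is semialgebraic. Thus, for all but finitely many $\lambda\in(a,2a)$, the set $\{w=\lambda\}$ is finite and $w'$ exists and is nonzero on it.

Fix such a $\lambda$, and let $\mathcal I$ be a component of $B_\lambda$ on the line. Since $\rho(\mathcal I)<1/2$, it has a finite endpoint $x_0$ with mass at least $1/4$ on the side away from $\mathcal I$. With $l=\min(|\mathcal I|,1)$, Lemma 1 gives

$$\rho(\mathcal I)\le16\,l\,\rho(x_0).$$

Consider the part of $\mathcal I$ of length $l$ adjacent to $x_0$. There (11) and the Lipschitz bound give $J\lesssim J(x_0)$, and hence $0\le u_i\lesssim J(x_0)^2$. A quadratic bounded by $M$ on an interval of length $l$ has derivative at most $8M/l$ in absolute value there. So $|u_i'(x_0)|\lesssim J(x_0)^2/l$. Using $J(x_0)\gtrsim1$, we obtain $|w'(x_0)|\lesssim J(x_0)/l$.

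Summing over the components gives

$$\rho(B_{2a})\le\rho(B_\lambda)\lesssim\sum_{w(x)=\lambda}\frac{J(x)\rho(x)}{|w'(x)|}.$$

Integration over $\lambda\in(a,2a)$ proves (13).

Now (7), (12) and (13) give

$$R_W-R\le\int_{W\setminus B_{2a}}\varepsilon+\int_{B_{2a}}m\lesssim R\tau .$$

Thus, in every dimension,

$$R_W/R-1\le c_2\quad\Longrightarrow\quad R_W/R-1\lesssim\tau. \tag{14}$$

*Step 3: removing the assumption.* Suppose $R_W/R-1>c_2$. Adjoin an independent standard Gaussian vector in a copy of $W^\perp$, common to both classes. This preserves $R$ and (1), and extends $G$ by zero.

In the enlarged problem, discard the subspace $\{(0,z\sin\phi,z\cos\phi):z\in W^\perp\}$. Its discarded trace is $\tau\sin^2\phi$. The resulting Bayes error is continuous in $\phi$. It equals $R$ at $\phi=0$ and $R_W$ at $\phi=\pi/2$, so at some angle it equals $(1+c_2)R$. There (14) gives $c_2\lesssim\tau$. ∎

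### F. Lower Bound for Small Losses

**Proposition 3.** *If $\delta=1-R/R_W\le1/2$, then $\tau\lesssim\delta\ln(e/\delta)$. In particular, $\delta=0$ implies $\tau=0$.*

***Proof.*** Where $P=0$ we have $t=\varepsilon=0$. If $\delta=0$, then $P=0$ almost everywhere, so $\tau=0$. Assume $\delta>0$.

Proposition 1 gives $\mathbb E_\nu J^2\lesssim1$. Since $m/R_W\ge r/(2R)$, it follows that $\mu(J\le C)\ge1/4$. Because $J\ge\alpha$ and $J$ is Lipschitz, (F3) yields

$$\alpha\lesssim1,\qquad\mathbb E_\mu e^{cJ^2}\lesssim1 . \tag{15}$$

*Step 1: an estimate on single slices.* Where $P>0$, put $\ell=\ln(e/P)$. We claim that

$$t\lesssim\varepsilon\,(\ell+J^2)+m\,\alpha\,e^{-c|v|/\alpha}, \tag{16}$$

with the last term omitted if $\alpha=0$. Applying (3) to $\gamma$ conditioned on $\{p>0\}$ gives

$$\mathcal T(p)\lesssim P\big(|b|\sqrt\ell+\alpha\ell\big),\qquad-u\le C\big(|b|\sqrt\ell+\alpha\ell\big). \tag{17}$$

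Let $\Lambda=\Lambda(\kappa)\ge1$ be large.

Suppose first that $|b|\ge\Lambda\alpha\sqrt\ell$. If $b=0$, then $t=0$. Otherwise put $\xi=b/|b|$. By Gaussian tail bounds, the set

$$\Omega=\big\{p>0,\ |\xi\cdot\zeta|\le3\sqrt\ell,\ |\xi\cdot A\zeta|\le3\|A\|_{op}\sqrt\ell\big\}$$

has measure at least $P/2$. Its translate by $\xi/\sqrt\ell$ has measure at least $e^{-4}P/2$. On that translate,

$$p\ge|b|/\sqrt\ell-4\|A\|_{op}\ge|b|/(2\sqrt\ell).$$

Hence $\varepsilon\gtrsim mP\min(1,|b|/\sqrt\ell)$. By (17), $t\lesssim mP|b|\sqrt\ell\lesssim\varepsilon(\ell+J^2)$.

Suppose next that $|b|<\Lambda\alpha\sqrt\ell$. Then $K_i\lesssim\alpha^2\ell\lesssim\alpha\ell$, so (17) gives $|v|=K_i-u\lesssim\alpha\ell$. Therefore

$$t\lesssim m\alpha P\ell\lesssim m\alpha e^{-\ell/2}\le m\alpha e^{-c|v|/\alpha}.$$

This proves (16).

*Step 2: the first term.* Let $\omega$ be the probability measure with density $\varepsilon/(\delta R_W)$. By (10), $\omega\le P\mu/\delta$. Hence $\mathbb E_\omega P^{-1}\le1/\delta$ and, by (15), $\mathbb E_\omega e^{cJ^2}\lesssim1/\delta$. Jensen's inequality gives

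$$\int\varepsilon\,(\ell+J^2)\,dy\lesssim R_W\,\delta\ln(e/\delta).$$

*Step 3: the second term.* Let $\alpha>0$. We show that

$$\alpha\,\mathbb E_\mu e^{-c|v|/\alpha}\lesssim\delta. \tag{18}$$

Suppose that $\mu(v>0)$ and $\mu(v<0)$ are both at least $\eta/4$. For a small constant $c'$, the condition $|v|\le c'\alpha$ implies $u\ge-c_0s/2$. It then implies $\varepsilon\gtrsim m\alpha$ by (2), (10) and (15). Thus $\alpha\,\mu(|v|\le c'\alpha)\lesssim\delta$. Summing Lemma 3 over $k=1,2,\dots$ with exponential weights gives (18).

Otherwise one of the two probabilities is below $\eta/4$. By symmetry, assume $\mu(v<0)<\eta/4$. This includes the case $v\equiv0$, and in all other cases ties have measure zero. We have

$$\int_{q<0}f_1\ge\eta R\ge\eta R_W/2.$$

The slices with $v<0$ contribute less than $\eta R_W/4$ to this integral. Each remaining slice contributes at most $\int_{q<0}f_2\,dz=mP$. So $\mathbb E_\mu P\ge\eta/4$.

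By (F2), $\gamma(p>cP^2s)\ge P/2$, which gives $\varepsilon\gtrsim m\alpha P^3$. Jensen's inequality now gives $\delta\gtrsim\alpha$, and (18) follows.

Integrating (16) and using $R_W\le2R$ completes the proof. ∎

***Proof of Theorem 1.*** Part (c) is Proposition 2. It gives the upper bound in (a) when $L\le1$. When $L>1$ it gives $\tau\gtrsim1$, and Proposition 1 then gives $L\lesssim1+\tau\lesssim\tau$.

If $L>\ln2$, Proposition 1 gives $\tau\lesssim1+L\lesssim L$. If $L\le\ln2$ and $\tau>0$, Proposition 3 gives $\tau\lesssim\delta\ln(e/\delta)\lesssim\sqrt\delta$. Hence $\ln(e/\delta)\lesssim\ln(e+1/\tau)$. Since $\delta\le L$, the lower bound follows.

Part (b) follows from (a) and Lemma 4. ∎

### G. Finding the Number of Features and the Feature Vectors

**Theorem 2.** *Under the assumptions of Theorem 1, there is $C=C(\kappa,\eta)$, depending only on $\kappa$ for equal priors, such that for all $k$ and all $\theta>0$,*

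$$\frac{\tau_k}{C\ln(e+1/\tau_k)}\le L_k^*\le L(W_k)\le C\tau_k,$$

$$L(W_k)\le C\,L_k^*\ln(e+1/L_k^*),$$

$$\operatorname{rank}_{C\theta\ln(e+1/\theta)}\le\dim_\theta\le\operatorname{rank}_{\theta/C}.$$

*Expressions are extended to zero by continuity. Moreover, $L(W)=0$ exactly when $W$ contains the range of $\Sigma_{DBFM}$.*

***Proof.*** Among $k$-dimensional subspaces, $\tau(W)$ is smallest at $W_k$, where it equals $\tau_k$. Since $x/\ln(e+1/x)$ is increasing, Theorem 1 gives the first line. That line implies $\tau_k\gtrsim L_k^*$, and therefore

$$\tau_k\lesssim L_k^*\ln(e+1/\tau_k)\lesssim L_k^*\ln(e+1/L_k^*).$$

The other two lines follow, because $x\ln(e+1/x)$ is increasing. Finally, $L(W)=0$ if and only if $\tau(W)=0$, and $G$ has the same range as $\Sigma_{DBFM}$. ∎

The resulting procedure is short:

1. Whiten by $\Sigma_1+\Sigma_2$.
2. Evaluate $G$ by Definition 2 or by (5).
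3. Keep leading eigenvectors until the remaining eigenvalues have a small enough sum.

### H. The Unweighted Matrix and the Multiclass Problem

The original matrix gives a nearly linear upper bound.

**Corollary 1.** *Under the assumptions of Theorem 1, let $T_0=K\operatorname{tr}(Q\Sigma_{DBFM})>0$. Then*

$$L(W)\le C(\kappa,\eta)\,\frac{T_0}R\,\sqrt{\ln(1/R)+\ln(e+1/T_0)} .$$

***Proof.*** Put $\sigma^2=\mathbb E_1|\nabla q|^2$. With $J_0$ as in Lemma 4, the Bhattacharyya bound gives $\sigma^2\lesssim J_0^2\lesssim\ln(1/R)$. For $a>0$ let $\chi=\min\big(1,(|\nabla q|-\sigma-a)_+\big)$. Then

$$R\tau\le(\sigma+a+1)T_0+\int_S\chi f_1|\nabla q|\,dS\le(\sigma+a+1)T_0+\int|\operatorname{div}(\chi f_1\nabla q)| .$$

In class 1, the function $\operatorname{div}(f_1\nabla q)/f_1$ is a centered quadratic of variance $O(\sigma^2)$. Also $|\nabla\chi|\le\kappa$, and by Gaussian concentration $\{\chi>0\}$ has probability at most $e^{-a^2/(2\kappa^2)}$. Cauchy–Schwarz bounds the last integral by $C\sigma e^{-a^2/(4\kappa^2)}$. Take $a=2\kappa\sqrt{\ln(e+1/T_0)}$ and apply Theorem 1. ∎

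For several Gaussian classes satisfying (1), form $R^{ij}$, $R^{ij}_W$ and $G^{ij}$ from each pair $f_i,f_j$. Set $G^{ij}=0$ if $f_i-f_j$ does not change sign.

**Corollary 2.** *If $\operatorname{tr}(QG^{ij})<1/C_0$ for all pairs, the multiclass Bayes errors satisfy*

$$R_W-R\le C_0\operatorname{tr}\Big(Q\sum_{i<j}R^{ij}G^{ij}\Big).$$

***Proof.*** On a slice where $g_i$ is largest,

$$\int\max_jf_j\,dz-g_i\le\sum_{j\ne i}\int(f_j-f_i)_+\,dz.$$

Each summand is the quantity $\varepsilon$ for the pair $i,j$. Thus $R_W-R\le\sum_{i<j}(R_W^{ij}-R^{ij})$. Pairs without a sign change contribute zero. For the others apply Theorem 1(c), which is unaffected by a common rescaling of the two priors. ∎

## VI. EXAMPLES

**Example 1 (the upper bound is sharp).** Take equal priors, unit variances on $\mathbb R$, means at distance $a$, and $W=\{0\}$. Then

$$L=-\ln\big(2\Phi(-a/2)\big),\qquad\tau=\frac{a\,\Phi'(a/2)}{2\Phi(-a/2)}.$$

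The ratio $L/\tau$ tends to $1$ as $a\to0$ and to $1/2$ as $a\to\infty$.

In the remaining examples, $f_{1,2}=Z^{-1}\exp(-|x|^2\pm q/2)$, with $Z$ chosen to make the total mass one. If $q$ is a quadratic with $\|\nabla^2q\|_{op}\le2$, these are Gaussian classes satisfying (1) with $\kappa=3$. We let $\delta\to0$. In each case $R\asymp Z\asymp1$.

**Example 2 (the logarithm in Theorem 1 is necessary).** Let $q=x_1(1+\delta x_2)$. The priors are equal by symmetry. The boundary consists of the lines $x_1=0$ and $x_2=-1/\delta$. Hence $G$ is diagonal, with $\lambda_1\asymp1$ and $\tau_1=\lambda_2\asymp\delta e^{-1/\delta^2}$.

The rule based on the sign of $x_1$ differs from the Bayes rule only where $x_2=-1/\delta-w$ with $w>0$. There

$$|f_1-f_2|\lesssim\delta w|x_1|\exp\big(-x_1^2/2-2w/\delta-1/\delta^2\big).$$

Integration gives

$$L_1^*\le L(W_1)\lesssim\delta^3e^{-1/\delta^2}\asymp\tau_1/\ln(1/\tau_1).$$

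For comparison, let $H=\mathbb E_1[\nabla q\nabla q^t]$. Every unit vector $\xi$ satisfies $\xi^tH\xi\ge\operatorname{Var}_1(\xi\cdot\nabla q)\ge\delta^2/3$.

**Example 3 (comparison with earlier criteria).** Let $q=x_1(1+\delta x_2)+a\delta x_3^2$, where $a>0$ is a small absolute constant, and keep two features. Both error shares tend to $1/2$.

For $|x_2|\le1/(2\delta)$, the boundary is the graph $x_1=-a\delta x_3^2/(1+\delta x_2)$, and $dS/|\nabla q|=dx_2\,dx_3/(1+\delta x_2)$. The rest of the boundary contributes $O(e^{-c/\delta^2})$ to $G$, since a quadric has area $O(\varrho^2)$ in a ball of radius $\varrho$. Hence $G_{22}\lesssim\delta^4$ and $G_{33}\asymp\delta^2$. Theorem 2 gives

$$L(W_2)\lesssim\delta^4 .$$

By symmetry, the third axis is an eigenvector of both $G$ and $H$. We have $H_{33}\le4a^2\delta^2$, while the other eigenvalues of $H$ are at least $\delta^2/3$. So the leading eigenvectors of $H$ discard $x_3$.

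The KL divergence lost by discarding a unit vector $\xi$ is $\mathbb E_1K_1\asymp\xi^tH\xi$, by the chain rule and (8). For small $a$, a plane that maximizes the retained KL divergence therefore has a normal with $\xi_3^2\ge1/2$.

For either choice of plane, $\tau\ge G_{33}/2$, and Theorem 1 gives

$$L\gtrsim\delta^2/\ln(1/\delta).$$

Both criteria thus miss the optimal loss by a factor of order at least $\delta^{-2}/\ln(1/\delta)$.

**Example 4 (the weight is needed).** Let $q=x_1x_2+\delta x_3$ and discard $x_3$. The priors are equal. Up to a constant factor, $\tau$ is $\delta^2$ times the density of $q$ at zero under $\mathcal N(0,I/2)$. The density of $x_1x_2$ has a logarithmic singularity, so $L\lesssim\tau\asymp\delta^2\ln(1/\delta)$.

Over the square $|x_1|,|x_2|\le\sqrt\delta$, the boundary satisfies $n_3^2\,dS=\delta|\nabla q|^{-1}dx_1dx_2\gtrsim\sqrt\delta\,dx_1dx_2$. Since $K\asymp1$, we get $\operatorname{tr}(Q\Sigma_{DBFM})\gtrsim\delta^{3/2}$. The lower bound of Theorem 1 is therefore false for the unweighted matrix.

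**Example 5 (the role of the assumptions).** Take $N=1$ and $W=\{0\}$. For $q=x^2-\delta^2$ we have $\tau\asymp\delta$ and $L\asymp\delta^3$. So for unequal priors the lower bound must depend on $\eta$.

For $q=\delta\tanh^3x$, both classes are strongly log-concave and $G=0$, yet $L>0$. So strong log-concavity cannot replace the Gaussian assumption.

## VII. CONCLUSION

For two Gaussian classes, the weighted decision boundary feature matrix determines the loss of every linear projection, up to constants and one logarithm. The constants depend on the covariance ratio and, for unequal priors, on the error shares. They do not depend on the dimension. A single eigendecomposition gives nearly optimal features for every feature count, and zero loss recovers the Gaussian case of the rank theorem of Lee and Landgrebe.

The logarithm cannot be removed from the comparison between loss and eigenvalues. We do not know whether it is needed in the comparison between $L(W_k)$ and $L_k^*$. For more than two classes we have proved only an upper bound.
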